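# A Short Proof of the $2\tau$ Guarantee for Single Coflow Scheduling in Hybrid-Switched Data Center Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A hybrid-switched data center network carries a coflow over a fast circuit switch, which stops during each reconfiguration, and a slower packet switch. Wang, Shen and Tian gave an algorithm whose coflow completion time (CCT) is at most $2\tau$ times the optimum, where $\tau$ is the largest number of flows at a port. Their proof compares the algorithm with a scheduler that uses only circuits. We give a direct proof, with the same constant, in their formulation, where the packet switch must finish no later than the circuit switch. Summing one row of the output gives the CCT exactly, and summing the heaviest row or column of the demand bounds the optimum. An example shows that the factor $2\tau$ is tight for this algorithm as the ratio of packet rate to circuit rate tends to zero.

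## I. Introduction

A coflow [2] is a group of parallel flows that is complete only when its last flow has arrived. In a hybrid-switched network, a scheduler must divide these flows between an optical circuit switch (OCS) and an electrical packet switch (EPS), and must choose the circuits. Every change of circuits costs a fixed delay.

For a circuit switch alone, rounding the demands up to multiples of the delay gives a 2-approximation. This idea appears in Crescenzi, Deng and Papadimitriou [3]. Tan et al. [4] call it *Regularization* and use it in their coflow scheduler Reco-Sin. For hybrid switches, the heuristic Solstice [5] pads the demand matrix (*Stuffing*) and removes matchings until the EPS can carry the rest (*Slicing*).

Wang, Shen and Tian [1] combined these operations with a final balancing step (*Migrating*). Their main theorem says that the result is $O(\tau)$-approximate, and their proof gives the factor $2\tau$. They later studied multiple coflows [6] and the partitioning of demand [7]. Chen [8] obtained constant factors for different algorithms, in a model where flows cannot be split between switches. Our comparison is with the proof in [1]; we have not examined the full texts of [6] and [7].

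That proof has three stages. It bounds the CCT of Reco-Sin. It then estimates the time saved relative to Reco-Sin, using a circuit-only lower bound and the sparsity of the residual matrix before and after Migrating. Finally, it absorbs the resulting additive term into a hybrid lower bound.

Our observation is that the balance condition of Migrating already determines the CCT, so no comparison is needed. The contributions are the following.

- We prove the factor $2\tau$ by one identity and one chain of inequalities. The second scheduler, the circuit-only lower bound and the sparsity of the residual matrices all drop out. We keep the rounding estimates of [3], [4] and the hybrid lower bound of [1], [5], and prove them here.
- We cover the inputs on which no single configuration is long enough for Migrating, a case left unspecified in [1].
- We show that the ratio of the algorithm can be at least $2\tau/(1+2r)$, where $r\le 1$ is the ratio of packet rate to circuit rate.

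Sections II and III recall the problem and the algorithm. Section IV contains the proof, Section V gives the worst-case example, and Section VI concludes.

## II. Model and Problem Formulation

### A. System Model

We use the model of [1]. There are $N$ ingress ports and $N$ egress ports, each attached to both switches. The OCS serves one matching of ports at a time, at rate $r_c$. Setting up a matching stops all circuits for time $\delta>0$. The EPS has no such delay, and carries a total rate of at most $r_p$ at each port, where $0<r_p\le r_c$.

We measure time in units of $\delta$ and data in units of $r_c\delta$. The delay and the circuit rate are then both 1, and the packet rate is $r=r_p/r_c\le 1$.

### B. Problem Formulation

*Input:* A nonzero, nonnegative $N\times N$ demand matrix $D$. A *line* of a matrix is a row or a column, and $\rho_A$ denotes the largest line sum of $A$. We put $\rho=\rho_D$, and let $\tau\ge1$ be the largest number of nonzero entries in a line of $D$.

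*Output:* Permutation matrices $P_1,\dots,P_L$ (the configurations), durations $t_1,\dots,t_L\ge0$, and a matrix $E\ge0$ of traffic for the EPS.

*Objective:* Minimize the CCT

$$T=\sum_{l=1}^{L}t_l+L \tag{1}$$

subject to two constraints.

**Demand satisfaction constraint:**

$$E+\sum_{l=1}^{L}t_lP_l\ge D. \tag{2}$$

**Packet switch capacity constraint:**

$$\rho_E\le rT. \tag{3}$$

These are Eqs. (1)–(3) of [1]. We write $T^*$ for the optimal value.

## III. The Algorithm

### A. Birkhoff–von Neumann Decomposition

The algorithm uses the basic step of this decomposition [9]: *if all lines of a nonnegative square matrix have the same sum $c>0$, then its support contains a permutation.* Indeed, any $k$ rows have total $kc$ and each column holds only $c$, so the positive entries of these rows meet at least $k$ columns. Hall's marriage theorem gives the permutation.

### B. Approximation Algorithm

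**Algorithm 1** (Wang, Shen and Tian [1], in the units of Section II)

1. *Regularization.* Round every entry of $D$ up to an integer, giving $\lceil D\rceil$. Put $K=\rho_{\lceil D\rceil}$.
2. *Stuffing.* Increase $\lceil D\rceil$ to an integer matrix $D'$ whose line sums all equal $K$.
3. *Slicing.* Start with $E=D'$ and $L=T=0$. While $rT<\rho_E$:
   - increase $L$ by one, and choose a permutation matrix $P_L$ in the support of $E$;
   - let $t_L$ be the smallest entry of $E$ on $P_L$;
   - set $E\leftarrow E-t_LP_L$ and $T\leftarrow T+t_L+1$.
4. *Migrating.* Put $\varepsilon=(rT-\rho_E)/(1+r)$. Shorten the durations by amounts $\varepsilon_l\in[0,t_l]$ with total $\varepsilon$. Set $E\leftarrow E+\sum_l\varepsilon_lP_l$ and $T\leftarrow T-\varepsilon$.

The analysis holds for every way of making the choices left open here, and therefore for the choices made in [1].

*1) Regularization:* The rounding unit is the data that a circuit carries in one delay. It is written as $\delta$ in [1], where the example has $r_c=1$ and the analysis takes one such unit to last for time $\delta$.

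*2) Stuffing:* Choose a row and a column with sums below $K$, raise their common entry until one of the two sums reaches $K$, and repeat. All increments are integers. Since the row sums and the column sums have the same total, the process ends with every line sum equal to $K$. The rule in [1], [5] visits the nonzero entries first.

*3) Slicing:* Subtracting $t_LP_L$ keeps the line sums of $E$ equal, so Section III-A supplies the next permutation. Every round turns a positive entry into zero, so there are at most $N^2$ rounds. In [1], [5], the permutation is sought among the entries above a threshold, which is halved when the search fails.

*4) Migrating:* Our $\varepsilon$ is the solution of Eq. (4) of [1]. There, all of it is taken from one configuration with $t_l>\varepsilon$. Such a configuration need not exist, so step 4 also permits using several.

*5) Example:* Let $D$ be the $2\times2$ all-ones matrix and let $r=2/5$. Slicing ends with $t_1=t_2=1$, $T=4$ and $E=0$. Thus $\varepsilon=8/7$ exceeds both durations. Taking $4/7$ from each gives $T=20/7$ and $\rho_E=8/7=rT$.

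## IV. Theoretical Analysis

We sum a line of the traffic twice, first for an arbitrary feasible schedule and then for the output of the algorithm.

**Hybrid-Switched Lower Bound:** Every feasible schedule has $L\ge1$, since $L=0$ would force $T=0$, $E=0$ and $D=0$. Summing (2) over a heaviest line of $D$, and using (1) and (3), gives $\rho\le rT+(T-L)$. Hence

$$\rho+1\le(1+r)T^*. \tag{4}$$

**Lemma 1.** *Algorithm 1 returns a feasible schedule with $L\le K$ and*

$$(1+r)T=K+L. \tag{5}$$

*Proof:* Steps 3 and 4 only move traffic between $E$ and the configurations. They preserve (1), $E\ge0$ and $E+\sum_lt_lP_l=D'$. Thus (2) holds, and summing any line gives

$$\rho_E+\sum_l t_l=K. \tag{6}$$

During Slicing, $E$ is an integer matrix, so every $t_l\ge1$. At the end of Slicing we therefore have $L\le\sum_lt_l\le K$. At that moment the stopping rule and $r\le1$ give $0\le\varepsilon\le T/2\le\sum_lt_l$, so Migrating can be carried out.

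Migrating lowers $T$ by $\varepsilon$ and raises $\rho_E$ by $\varepsilon$, which makes $\rho_E=rT$. Thus (3) holds, and (6) becomes $rT+(T-L)=K$. ∎

**Theorem 1.** *For every instance of the problem in Section II, the CCT of Algorithm 1 satisfies $T\le2\tau T^*$. In particular, the algorithm is $O(\tau)$-approximate.*

*Proof:* Rounding changes at most $\tau$ entries of a line, each by less than 1, so $K\le\rho+\tau$. By Lemma 1, $\tau\ge1$ and (4),

$$(1+r)T=K+L\le2K\le2(\rho+\tau)\le2\tau(\rho+1)\le2\tau(1+r)T^*.\qquad∎$$

The next two remarks concern variants of the model. The proof above does not use them.

*Remark 1 (a faster packet switch).* The assumption $r\le1$ was used only to show $\varepsilon\le\sum_lt_l$. The bound also holds for $r>1$ if Migrating moves $\min(\varepsilon,\sum_lt_l)$. By (6), the new case $\varepsilon>\sum_lt_l$ means $K<rL$. The loop test before the last round gives $2r(L-1)<K$, so $L=1$. The output is then feasible with $T=1$, which is optimal.

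*Remark 2 (schedules without circuits).* One could define the CCT as the later of the two switches' finishing times, and so admit $L=0$. The derivation of (4) still applies to schedules with $L\ge1$. A schedule with $L=0$ takes time at least $\rho/r$, which is at least $(\rho+1)/(1+r)$ when $\rho\ge r$. So Theorem 1 holds in this variant whenever $\rho\ge r$. When $\rho<r$, sending everything through the EPS is optimal, because it finishes before any circuit is ready. The algorithm must then test for this case first, or its ratio is unbounded as $\rho\to0$.

## V. Worst-Case Evaluation

Simulations of the algorithm are reported in [1]. Because (5) is an equality, it also lets us bound the worst case from below. As throughout, $T$ is the schedule length (1), which includes the time reserved for padding.

**Proposition 1.** *For every integer $\tau\ge1$ and every $0<r\le1$, there is a demand matrix with this $\tau$ on which every run of Algorithm 1 has $T\ge\dfrac{2\tau}{1+2r}\,T^*$.*

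*Proof:* Let $N=\tau$, and let every entry of $D$ be $r/\tau$. Taking $E=D$ and one configuration of duration zero shows that $T^*=1$.

Here $D'$ is the all-ones matrix, so $K=\tau$ and every slice has duration 1. Slicing stops only when $2rL\ge\tau-L$, that is, when $L\ge\tau/(1+2r)$. By (5),

$$T=\frac{\tau+L}{1+r}\ge\frac{2\tau}{1+2r}.\qquad∎$$

For the rates simulated in [1], $r=0.1$, the worst-case ratio therefore lies between $5\tau/3$ and $2\tau$.

## VI. Conclusions

In the formulation of Wang, Shen and Tian, their algorithm has CCT exactly $(K+L)/(1+r)$. Rounding gives $L\le K\le\rho+\tau$, and every feasible schedule takes time at least $(\rho+1)/(1+r)$. These facts prove the factor $2\tau$. For this algorithm the linear dependence on $\tau$ is unavoidable, and no constant smaller than 2 holds for all rates.
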